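# A Short Convergence Proof for Sreedharan's Subgradient Projection Algorithm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short proof of the convergence theorem of Sreedharan [7, Theorem 5.23]. His algorithm minimizes, over a convex polytope, the sum of a strictly convex $C^1$ function and a maximum of finitely many affine functions. The theorem says that the iterates either stop at the minimizer or converge to it. We keep the algorithm, the hypotheses and the conclusion as they are.

The algorithm descends from the gradient projection method of Rosen [6]. To prevent jamming, it treats as active every constraint and every affine piece that is active to within a tolerance $\varepsilon$, and it halves $\varepsilon$ until the resulting direction is long enough. Tolerances of this kind go back to Zoutendijk [8] and Polak [4, 5], and for minimax problems to Demyanov and Malozemov [1]. The proof in [7], the only one known to us for this algorithm, takes seventeen lemmas and four corollaries. Assuming that convergence fails, it shows that the step lengths tend to zero, stabilizes the active sets along nested subsequences, and passes to the limit in the projections and in the line search. The usual alternative for such methods is Polak's scheme [4, 5]. There one uses semicontinuity of the active sets to bound the tolerance from below near each nonoptimal point, deduces a locally uniform decrease, and reaches a contradiction at a cluster point.

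We use instead two inequalities that are valid over the whole polytope, one for each outcome of the test on $\varepsilon$. If a small $\varepsilon$ is rejected, the objective is already within a constant times $\sqrt{\varepsilon}$ of its minimum. If $\varepsilon$ or a larger tolerance is accepted, the objective falls by at least a fixed amount depending on $\varepsilon$, and this can happen only finitely often. The theorem follows at once. We need no subsequences, no limits of active sets or directions, and no subdifferential calculus. When the gradient of the smooth term is Lipschitz, the same two inequalities show that the error in the objective after $k$ iterations is $O(k^{-1/2})$.

Several ingredients are borrowed. From [7] come the inequalities (3.2), the computation in our Lemma 5.1, the statement of our Lemma 5.3, and the ideas of using a rejected tolerance and a relatively interior comparison point (Lemmas 5.16 and 5.17 there). Estimates of uniform decrease are classical for feasible direction methods [5]. Counting the successful trials and bounding the error at the unsuccessful ones is familiar from direct search; see Kolda, Lewis and Torczon [2] and Konečný and Richtárik [3]. Our contribution is the pair of global estimates for this algorithm, Lemmas 5.2 and 5.4, which replace all the subsequence arguments in [7]. No result of the works cited is assumed below.

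## 2. Problem

As in [7], $xy$ is the inner product of $x,y\in\mathbb{R}^d$ and $|x|$ is the Euclidean norm. Suppose that

$$X=\{x\in\mathbb{R}^d \mid a_ix\leqslant b_i,\ i=1,\ldots,m\}$$

is nonempty and bounded. Its interior may be empty. Let $f$ be strictly convex on $X$ and of class $C^1$ near $X$, and put

$$v_j(x)=g_jx+c_j,\qquad v=\max_{1\leqslant j\leqslant r}v_j,\qquad F=f+v.$$

We consider the problem

$$\text{(P)}\qquad \text{minimize } F(x) \text{ over } x\in X.$$

Since $F$ is continuous and strictly convex on the compact set $X$, problem (P) has exactly one solution, which we call $\bar x$.

## 3. Notation

We call $b_i-a_ix$ the $i$th *slack* at $x$. For $x\in X$ and $\varepsilon\geqslant0$, let

$$I_\varepsilon(x)=\{i\mid b_i-a_ix\leqslant\varepsilon\},\qquad J_\varepsilon(x)=\{j\mid v(x)-v_j(x)\leqslant\varepsilon\},$$

$$C_\varepsilon(x)=\operatorname{cone}\{a_i\mid i\in I_\varepsilon(x)\},\qquad K_\varepsilon(x)=\operatorname{conv}\{g_j\mid j\in J_\varepsilon(x)\},$$

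$$S_\varepsilon(x)=\nabla f(x)+K_\varepsilon(x)+C_\varepsilon(x).$$

Here cone and conv denote the sets of nonnegative and of convex combinations, with $\operatorname{cone}\emptyset=\{0\}$.

Being the sum of a nonempty polytope and a finitely generated cone, $S_\varepsilon(x)$ is closed and convex. Its point of least norm, $s=N[S_\varepsilon(x)]$, satisfies the usual nearest point inequality

$$ys\geqslant|s|^2\qquad\text{for all } y\in S_\varepsilon(x). \tag{3.1}$$

The choices $y=s+a_i$ and $y=\nabla f(x)+g_j$ give

$$a_is\geqslant0\quad (i\in I_\varepsilon(x)),\qquad (\nabla f(x)+g_j)s\geqslant|s|^2\quad (j\in J_\varepsilon(x)). \tag{3.2}$$

## 4. Algorithm

We restate the algorithm of [7] with the same numbering, writing $\bar\varepsilon$ for the starting tolerance.

*Step 0.* Choose any $x_0\in X$ and $\bar\varepsilon>0$, and let $k=0$.

*Step 1.* If $N[S_0(x_k)]=0$, stop. Otherwise let $\varepsilon=\bar\varepsilon$.

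*Step 2.* Let $y_\varepsilon=N[S_\varepsilon(x_k)]$.

*Step 3.* If $|y_\varepsilon|^2>\varepsilon$, *accept* $\varepsilon$: put $\varepsilon_k=\varepsilon$ and $s_k=y_\varepsilon$, and pass to Step 5.

*Step 4.* Otherwise *reject* $\varepsilon$: halve it and return to Step 2.

*Step 5.* Let $\bar\alpha_k$ be the largest $\alpha$ with $x_k-\alpha s_k\in X$. Choose $\alpha_k\in[0,\bar\alpha_k]$ so that

$$z_ks_k=0\quad\text{for some } z_k\in\nabla f(x_k-\alpha_ks_k)+K_0(x_k-\alpha_ks_k).$$

If this is impossible, take $\alpha_k=\bar\alpha_k$.

*Step 6.* Put $x_{k+1}=x_k-\alpha_ks_k$ and return to Step 1 with $k+1$ in place of $k$.

Each iteration can be completed. There are only finitely many indices, so $S_\varepsilon(x_k)=S_0(x_k)$ for all sufficiently small $\varepsilon$. Unless the algorithm has stopped, $y_\varepsilon$ is then a fixed nonzero vector, and so some $\varepsilon$ is accepted. Since $s_k\neq0$ and $X$ is compact and convex, $\bar\alpha_k\geqslant0$ exists and $x_{k+1}\in X$.

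## 5. Convergence of the Algorithm

We begin with a subgradient inequality.

**5.1. Lemma.** *Let $x,p\in X$ and $\varepsilon\geqslant0$. Suppose that $a_ip\leqslant a_ix$ for all $i\in I_\varepsilon(x)$, as is always the case when $\varepsilon=0$. Then*

$$F(p)\geqslant F(x)+y(p-x)-\varepsilon\qquad\text{for all } y\in S_\varepsilon(x).$$

*Proof.* Write $y=\nabla f(x)+u+w$ with $u\in K_\varepsilon(x)$ and $w\in C_\varepsilon(x)$, and add the inequalities

$$f(p)\geqslant f(x)+\nabla f(x)(p-x),\qquad v(p)\geqslant v(x)+u(p-x)-\varepsilon,\qquad 0\geqslant w(p-x).$$

The first holds because $f$ is convex. It is enough to check the other two for the generators $u=g_j$, $j\in J_\varepsilon(x)$, and $w=a_i$, $i\in I_\varepsilon(x)$. For these, the second follows from $v(p)\geqslant v_j(p)=v_j(x)+g_j(p-x)$, and the third is the hypothesis. ∎

This yields the first of our two estimates: a small tolerance is rejected only where the objective is nearly minimal.

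**5.2. Lemma.** *There are constants $\sigma,B>0$ such that, whenever $x\in X$, $0<\varepsilon\leqslant\sigma$ and $|N[S_\varepsilon(x)]|^2\leqslant\varepsilon$,*

$$F(x)-F(\bar x)\leqslant B\sqrt\varepsilon .$$

*Proof.* Let $q$ be the average of the vertices of $X$. A slack that vanishes at $q$ vanishes at every vertex, and hence throughout $X$. Choose $\sigma>0$ no larger than any of the positive slacks at $q$. Given $x$ and $\varepsilon$, put

$$p=(1-\varepsilon/\sigma)\,\bar x+(\varepsilon/\sigma)\,q\in X.$$

Each slack either vanishes throughout $X$ or is at least $\varepsilon$ at $p$. In both cases $a_ip\leqslant a_ix$ if $i\in I_\varepsilon(x)$. Let $D$ be the diameter of $X$. Lemma 5.1 with $y=N[S_\varepsilon(x)]$, followed by the convexity of $F$, gives

$$F(x)\leqslant F(p)+D\sqrt\varepsilon+\varepsilon\leqslant F(\bar x)+\frac{\varepsilon}{\sigma}\bigl(F(q)-F(\bar x)\bigr)+D\sqrt\varepsilon+\varepsilon .$$

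Since $\varepsilon\leqslant\sqrt{\sigma}\sqrt{\varepsilon}$, we may take $B=(F(q)-F(\bar x))/\sqrt\sigma+D+\sqrt\sigma$. ∎

For the second estimate we need to know that Step 5 is an exact line search.

**5.3. Lemma.** *$F(x_{k+1})\leqslant F(x_k-\alpha s_k)$ for all $\alpha\in[0,\bar\alpha_k]$.*

*Proof.* Write $x(\alpha)=x_k-\alpha s_k$. By Lemma 5.1,

$$F(x(\alpha))\geqslant F(x_{k+1})+(\alpha_k-\alpha)\,zs_k\qquad\text{for all } z\in S_0(x_{k+1}).$$

If Step 5 finds $z_k$, take $z=z_k$. If it does not, then $\alpha_k=\bar\alpha_k$, and it suffices to find $z\in S_0(x_{k+1})$ with $zs_k\geqslant0$.

In this case let $A_+$ and $A_-$ be the sets

$$A_\pm=\bigcup_{j=1}^r\bigl\{\alpha\in[0,\bar\alpha_k]\bigm| v_j(x(\alpha))=v(x(\alpha)),\ \ \pm(\nabla f(x(\alpha))+g_j)s_k\geqslant0\bigr\}.$$

They are closed, they cover $[0,\bar\alpha_k]$, and $0\in A_+$ by (3.2). They are also disjoint, since at a common point a convex combination of two of the vectors $\nabla f(x(\alpha))+g_j$, $j\in J_0(x(\alpha))$, would serve as $z_k$. An interval is connected, so $\bar\alpha_k\in A_+$, which provides the required $z$. ∎

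**5.4. Lemma.** *For each $\varepsilon>0$ there is a $\delta>0$ such that*

$$F(x_{k+1})\leqslant F(x_k)-\delta\qquad\text{whenever } \varepsilon_k\geqslant\varepsilon .$$

*Proof.* Since $\nabla f$ is uniformly continuous on $X$, we can choose $t>0$ so that $t|a_i|\leqslant\varepsilon$ and $t|g_l-g_j|\leqslant\varepsilon$ for all $i,j,l$, and

$$|\nabla f(x)-\nabla f(p)|\leqslant\tfrac12\sqrt\varepsilon\qquad\text{for } x,p\in X,\ |x-p|\leqslant t. \tag{5.4.1}$$

Suppose that $\varepsilon_k\geqslant\varepsilon$. Write $x=x_k$ and $s=s_k$, so that $|s|>\sqrt\varepsilon$. The inequalities (3.2) hold on $I_{\varepsilon_k}(x)\supset I_\varepsilon(x)$ and $J_{\varepsilon_k}(x)\supset J_\varepsilon(x)$. Consider the point $p=x-ts/|s|$.

For $i\in I_\varepsilon(x)$ we have $a_ip\leqslant a_ix\leqslant b_i$ by (3.2). For the other indices, $a_ip\leqslant a_ix+\varepsilon<b_i$. Thus $p\in X$, and $F(x_{k+1})\leqslant F(p)$ by Lemma 5.3.

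Take $j\in J_0(p)$. For every $l$,

$$v_l(x)-v_j(x)=v_l(p)-v_j(p)+(g_l-g_j)(x-p)\leqslant\varepsilon,$$

so $j\in J_\varepsilon(x)$. Now apply Lemma 5.1 at $p$ to the vector $\nabla f(p)+g_j\in S_0(p)$, and then use (5.4.1) and (3.2):

$$\begin{aligned}
F(x)-F(p)&\geqslant(\nabla f(p)+g_j)(x-p)\\
&\geqslant t\,(\nabla f(x)+g_j)s/|s|-\tfrac12t\sqrt\varepsilon\\
&\geqslant t|s|-\tfrac12t\sqrt\varepsilon\ \geqslant\ \tfrac12t\sqrt\varepsilon .
\end{aligned}$$

Hence $\delta=\tfrac12t\sqrt\varepsilon$ has the stated property. ∎

The two estimates now give Sreedharan's theorem.

**5.5. Theorem.** *Under the hypotheses of Section 2, and for any $x_0\in X$ and $\bar\varepsilon>0$, the algorithm of Section 4 either stops at the solution $\bar x$ of* (P) *or produces an infinite sequence $(x_k)$ with limit $\bar x$.*

*Proof.* If the algorithm stops at $x_k$, then $0\in S_0(x_k)$, and $x_k$ minimizes $F$ on $X$ by Lemma 5.1.

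Suppose that it does not stop. By Lemma 5.4 the values $F(x_k)$ decrease strictly. Fix any $\varepsilon=2^{-n}\bar\varepsilon\leqslant\sigma$, where $n$ is a nonnegative integer. By the same lemma, $\varepsilon_k\geqslant\varepsilon$ for at most $(F(x_0)-F(\bar x))/\delta$ indices $k$. At every other iteration $\varepsilon$ is tried and rejected, so Lemma 5.2 gives

$$F(x_k)-F(\bar x)\leqslant B\sqrt\varepsilon .$$

Since $\varepsilon$ can be taken arbitrarily small, $F(x_k)\to F(\bar x)$.

Finally, let $\rho>0$. As the minimizer is unique, $F$ is bounded away from $F(\bar x)$ on the compact set $\{x\in X\mid |x-\bar x|\geqslant\rho\}$. Therefore $|x_k-\bar x|<\rho$ for all large $k$. ∎

**5.6. Remarks.** (i) Strict convexity served only to make $\bar x$ unique. If $f$ is merely convex, the same proof shows that the algorithm either stops at a minimizer or satisfies $F(x_k)\to\min_XF$.

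(ii) Suppose in addition that $\nabla f$ is Lipschitz on $X$ and that the algorithm does not stop, and put $\Delta_k=F(x_k)-F(\bar x)>0$. In the proof of Lemma 5.4 we may then take $t=\kappa\varepsilon$ for all $\varepsilon\leqslant\bar\varepsilon$, with a constant $\kappa>0$. This gives $\Delta_k-\Delta_{k+1}\geqslant\tfrac12\kappa\varepsilon_k^{3/2}$. In particular $\varepsilon_k\to0$, so for large $k$ the tolerance $2\varepsilon_k$ is at most $\sigma$ and has been rejected, whence $\Delta_k\leqslant B\sqrt{2\varepsilon_k}$. Thus there is a $\gamma>0$ with $\Delta_k-\Delta_{k+1}\geqslant\gamma\Delta_k^3$ for all large $k$. For these $k$, the convexity of $u\mapsto u^{-2}$ on $(0,\infty)$ yields

$$\Delta_{k+1}^{-2}-\Delta_k^{-2}\geqslant2\Delta_k^{-3}(\Delta_k-\Delta_{k+1})\geqslant2\gamma,$$

and summing gives $\Delta_k=O(k^{-1/2})$.
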